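# STEP SIZES CANNOT REPLACE INERTIA IN SPLIT EQUALITY MINIMIZATION AND SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms for split equality minimization and split feasibility problems are gradient iterations with a self-adaptive step size. We prove that no rule for the step size gives the gradient iteration the worst-case speed of Nesterov's inertial method. There is an absolute constant $\sigma>1/2$ with the following property. For each $\kappa\ge6$, there are a smooth strongly convex function on a separable Hilbert space, with condition number at most $\kappa$, and a starting point, from which *every* real sequence of step sizes needs $\Omega(\kappa^{\sigma}\log(1/\epsilon))$ iterations to reach relative error $\epsilon\le 1/4$. There is also one smooth convex instance on which every sequence of step sizes leaves an objective error of at least $cn^{-2+\varepsilon_0}$, with $\varepsilon_0>0$. The instance is fixed before the steps are chosen, so the bounds cover adaptive rules, random rules and line searches. For a fixed number of iterations they hold in finite dimension. We apply them to an algorithm of Mewomo, Ogbuisi and Okeke and to the CQ algorithm.

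*AMS Mathematics Subject Classification (2020):* 47J25; 65K05; 90C25; 90C60

*Key words and phrases:* Split equality minimization problem; self-adaptive step size; gradient method; lower bound; Hilbert spaces

## 1. Introduction

All Hilbert spaces below are real. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm, and also $|\cdot|$ for a Euclidean norm.

**Definition 1.1.** Let $\mathcal F(H)$ be the class of convex differentiable functions $f:H\to\mathbb R$ with 1-Lipschitz gradient. Let $\mathcal F_\kappa(H)$ consist of those which are $\kappa^{-1}$-strongly convex. We call $f$ *homogeneous* if $f(sx)=s^2f(x)$ for all $s\in\mathbb R$ and $x\in H$.

A homogeneous $f\in\mathcal F(H)$ has minimum $f(0)=0$ and satisfies $\nabla f(sx)=s\nabla f(x)$.

The split feasibility problem (SFP) of Censor and Elfving [7] asks for $x\in Q_1$ with $Ax\in Q_2$, where $Q_1,Q_2$ are closed convex sets and $A$ is a bounded linear operator. Byrne [5] solved it by the CQ algorithm

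$$x_{n+1}=P_{Q_1}\big(x_n-\gamma_nA^*(I-P_{Q_2})Ax_n\big).\tag{1.1}$$

López et al. [10] showed how to compute $\gamma_n$ from the current iterate, without knowing $\|A\|$.

Mewomo, Ogbuisi and Okeke [11] studied the split equality minimization and fixed point problem (SEMFPP). It asks for a fixed point $x$ of $T$ minimizing $f_1+g_1$ and a fixed point $y$ of $S$ minimizing $f_2+g_2$, such that $Ax=By$. Their algorithm, with anchors $u$ and $v$, is

$$\begin{cases}\bar x_n=(1-\alpha_n)x_n+\alpha_nu,\qquad \bar y_n=(1-\alpha_n)y_n+\alpha_nv,\\ u_n=\mathrm{Prox}_{\delta_ng_1}(I-\delta_n\nabla f_1)\big(\bar x_n-\gamma_nA^*(A\bar x_n-B\bar y_n)\big),\\ v_n=\mathrm{Prox}_{\delta_ng_2}(I-\delta_n\nabla f_2)\big(\bar y_n+\gamma_nB^*(A\bar x_n-B\bar y_n)\big),\\ x_{n+1}=(1-\zeta_n)u_n+\zeta_nTu_n,\qquad y_{n+1}=(1-\psi_n)v_n+\psi_nSv_n.\end{cases}\tag{1.2}$$

There $\gamma_n$ is self-adaptive, and $\delta_n$ is only required to be positive. This raises the question of how much speed can be gained from such freedom in the step sizes. Both (1.1) and (1.2) contain the gradient iteration

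$$x_{n+1}=x_n-\gamma_n\nabla f(x_n).\tag{1.3}$$

The benchmark is Nesterov's method [12], which adds an inertial term. Its objective error is $O(n^{-2})$ on $\mathcal F(H)$, and its linear convergence factor is $1-\Theta(\kappa^{-1/2})$ on $\mathcal F_\kappa(H)$. These orders are optimal for first-order methods.

Step sizes alone can achieve a great deal. Young [15] reached the order $\kappa^{-1/2}$ for quadratic functions by Chebyshev steps. Altschuler and Parrilo [2] reached it almost surely and asymptotically for separable functions on $\mathbb R^d$ by random steps, and they left the general convex case open. On $\mathcal F(H)$, their silver steps [1] give the error $O(n^{-1.271\ldots})$. Adaptive and random steps have recently improved this exponent [16, 17], and Sengupta [13] obtains the expected error $O(n^{-27/20})$.

In the other direction, Liu and Ye [9] and Tsai et al. [14] proved lower bounds for schedules fixed in advance, and He et al. [8] did so for the Polyak step. These results concern restricted classes of rules. To our knowledge, it has remained open whether some adaptive or random rule makes (1.3) as fast as Nesterov's method.

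We show that none does, even if the rule has complete knowledge of $f$ (Theorem 3.1 and Corollary 3.2). The loss is a positive power of $\kappa$ or of $n$. This power is very small in our proof, and we do not determine its best value. The examples are infinite-dimensional, or have a finite dimension that depends on the number of iterations (Corollary 3.3). We then deduce lower bounds for (1.2) and (1.1).

## 2. Preliminaries

We need one lemma on smoothness and two integral estimates. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Lemma 2.1.** *Let $\phi\in C^2(\mathbb R^8)$ vanish outside the ball of radius 4 about the origin. Suppose that $\phi$ and its first two derivatives are bounded in norm by $\eta$. Put $\Phi(d,\xi)=d^2\phi(\xi/d)$ for $d\ne0$, and $\Phi(0,\xi)=0$. Then $\Phi$ is homogeneous and differentiable, $\nabla\Phi(0,\xi)=0$, and $\nabla\Phi$ is $C\eta$-Lipschitz.*

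*Proof.* Let $d\neq0$ and $Y=\xi/d$. Then $\partial_\xi\Phi=d\,\nabla\phi(Y)$ and $\partial_d\Phi=d\,(2\phi(Y)-\langle Y,\nabla\phi(Y)\rangle)$. The second derivatives are

$$\nabla^2\phi,\qquad\nabla\phi-\nabla^2\phi\,Y,\qquad2\phi-2\langle Y,\nabla\phi\rangle+\langle\nabla^2\phi\,Y,Y\rangle,$$

and they are bounded by $C\eta$. Also $|\Phi|\le\eta d^2$ and $|\nabla\Phi|\le C\eta|d|$. Hence $\Phi$ is $C^1$, with zero gradient on $\{d=0\}$. The gradient is $C\eta$-Lipschitz on each of the half-spaces $\{d\ge0\}$ and $\{d\le0\}$, and therefore everywhere. □

For $\sigma\in[\frac12,\frac34]$ and $\Lambda\ge2$, let $\nu$ be the measure $\lambda^{-1-\sigma}d\lambda$ on $[1,\Lambda]$. Its mass is at least $\frac12$. Put

$$\mu(\gamma)=\min\{|\gamma|,1\}^\sigma,\qquad\tau(t)=\frac t{t-1}\quad(t\ne1).$$

**Lemma 2.2.** *For every $\varepsilon\in(0,\frac14)$ there are $\sigma\in(\frac12,\frac34]$ and $C_\varepsilon>0$ such that, for all $\Lambda\ge2$ and $\gamma\in\mathbb R$,*

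$$\int\log|1-\gamma\lambda|\,d\nu\ \ge\ \Big(\tfrac14\,1_{\{\gamma\notin[0,1/2]\}}-\varepsilon\Big)\mu(\gamma)-C_\varepsilon\Lambda^{-\sigma}.$$

*Proof.* Let $I(a)=\int_a^\infty\log|1-t|\,t^{-1-\sigma}dt$. The classical formula $I(0)=\frac\pi\sigma\cot\pi\sigma$ allows us to choose $\sigma>\frac12$ with $I(0)\ge-\varepsilon/2$.

The case $\gamma=0$ is trivial. If $|\gamma|\ge3$, the integral is at least $\frac12\log2>\frac14$. Let $0<|\gamma|<3$, and first integrate over $[1,\infty)$. For $\gamma<0$ the result is at least $\sigma^{-1}\mu(\gamma)\log2$. For $\gamma>0$ it equals $\gamma^\sigma I(\gamma)$. Since $\log|1-t|$ is negative on $(0,2)$ and positive on $(2,\infty)$, we have:

- $I(\gamma)\ge I(0)\ge-\varepsilon/2$ for $0<\gamma\le\frac12$;
- $I(\gamma)\ge I(0)+\int_0^{1/2}t^{-\sigma}dt\ge\frac14$ for $\frac12<\gamma\le2$;
- $I(\gamma)\ge I(3)\ge\sigma^{-1}3^{-\sigma}\log2\ge\frac14$ for $2<\gamma<3$.

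It remains to subtract the integral over $[\Lambda,\infty)$. Since $\log(1+x)\le4x^{1/4}$, that integral is at most

$$16(|\gamma|\Lambda)^{1/4}\Lambda^{-\sigma}\le\tfrac\varepsilon6|\gamma|^\sigma+C_\varepsilon\Lambda^{-\sigma}\le\tfrac\varepsilon2\mu(\gamma)+C_\varepsilon\Lambda^{-\sigma}.\qquad\square$$

**Lemma 2.3.** *For all $\sigma\in[\frac12,\frac34]$, $\Lambda\ge2$, $r\ge2$ and $\gamma\in\mathbb R$,*

$$\frac1{2r}\int\min\{|\tau(\gamma\lambda)|,r\}\,d\nu\ \le\ \int\log\Big(1+\frac{|\tau(\gamma\lambda)|}r\Big)d\nu\ \le\ C\,\frac{\log r}r\,\mu(\gamma).$$

*Proof.* The first inequality follows from $\min\{x,1\}\le2\log(1+x)$ for $x\ge0$. If $|\gamma|\ge3$, then $|\tau(\gamma\lambda)|\le\frac32$, which gives the second. Otherwise we use $|\tau(-t)|\le|\tau(t)|$ for $t>0$ to bound the middle integral by

$$|\gamma|^\sigma\int_0^\infty\log\big(1+|\tau(t)|/r\big)\,t^{-1-\sigma}dt.$$

Outside $[\frac12,2]$ we have $|\tau(t)|\le2\min\{t,1\}$, which contributes at most $C/r$ to this integral. On $[\frac12,2]$ we have $|\tau(t)|\le2/|t-1|$, which contributes at most $C(\log r)/r$. □

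## 3. Main Result

**Theorem 3.1.** *There are absolute constants $\sigma\in(\frac12,\frac34]$ and $C_0>0$ with the following property. For every $\kappa\ge6$ there exist a separable Hilbert space $H$, a homogeneous $f\in\mathcal F_\kappa(H)$ and a unit vector $x_0$ such that, for every real sequence $\{\gamma_n\}$, the iterates (1.3) satisfy*

$$\|x_n\|\ge\tfrac13\exp\big(-C_0\,n\,\kappa^{-\sigma}\big)\qquad\text{for all }n\ge0.\tag{3.1}$$

*The unique minimizer of $f$ is $0$.*

We first describe the idea. A quadratic with curvature $\lambda$ multiplies the error by $\prod_k(1-\gamma_k\lambda)$. At $\sigma=\frac12$ we have $I(0)=0$, so a step gains as much on the curvatures it damps as it loses on those it amplifies. This balance is a form of the potential theory behind Chebyshev steps; see [2].

We upset the balance by a small perturbation of the quadratic. Just before a step with $\gamma_k\lambda\approx1$ would remove the error, a coupling is switched on, and the step moves the error into a new block of coordinates. Chains of coordinates are familiar from oracle lower bounds [6, 12]. Here the switch is driven by a clock, which is monotone because a polynomial with real roots is log-concave in modulus between its roots. The function cannot know the steps, so we take an orthogonal sum over all settings of the switches. The gain from a correct setting outweighs its small share of the initial vector.

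*Proof.* Let $K$ be a large integer, to be fixed in Step 5. The constants $c,C$ do not depend on $K$. Put

$$D=K^{45},\qquad R=K^{55}.$$

The symbol $\mathbf 1$ denotes the vector of ones in $\mathbb R^3$ or $\mathbb R^4$.

**Step 1: A countable family of almost quadratic functions.** To an integer $i\ge0$ we attach the numbers

$$M=2^iKR,\quad\Delta=\frac1{KM},\quad w=\frac{\Delta^2D^2}8,\quad\theta=4^{-i}K^{-48},\quad\rho=K^{47}\theta,\quad p=\frac D{K^2M}.$$

They satisfy

$$\Delta\le K^{-57},\qquad w\le\rho\le\frac1K,\qquad\frac{\theta\rho}{w^2}=\frac{64}K,\qquad p\,(R\theta)^2=2^{-5i}K.\tag{3.2}$$

A *letter* is a pair $a=(i,X)$, where $X\subseteq\{m\in\mathbb Z:|m|\le1/w\}$. For each letter choose a smooth $\chi_a:\mathbb R\to[0,1]$ which equals 1 on

$$\bigcup_{m\in X}[mw,(m+17K)w],$$

vanishes at distance at least $w$ from this set, and satisfies $|\chi_a'|\le C/w$ and $|\chi_a''|\le C/w^2$. Mollifying the indicator of the $w/2$-neighbourhood of the set gives such a function. Fix also a smooth $\beta:[0,\infty)\to[0,1]$ which equals 1 on $[0,1]$ and 0 on $[2,\infty)$.

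For $V\in(0,\infty)^3$ define the *clock* $q(V)=\log\big(V_2^2/(V_1V_3)\big)$. For $(V,Z,y)\in\mathbb R^3\times\mathbb R^4\times\mathbb R$ put

$$\phi_a(V,Z,y)=\theta\,|V|\,\langle\mathbf 1,Z\rangle\;\chi_a(q(V))\;\beta(4|V-\mathbf 1|)\;\beta(|Z|/\rho)\;\beta(|y|),$$

understood as zero when $|V-\mathbf 1|\ge\frac12$. On the support, $|\theta\langle\mathbf 1,Z\rangle|\le4\theta\rho$, and each differentiation costs a factor of at most $C/w$. By (3.2), $\phi_a$ and its first two derivatives are bounded by $C/K$. Let $\Phi_a$ be the function given by Lemma 2.1.

A *word* is a finite, possibly empty, sequence $\mathbf a=(a_0,\dots,a_{N-1})$ of letters. The parameters of $a_j$ carry the subscript $j$. Let $E_{\mathbf a}=(\mathbb R^4)^{N+1}$, with points $z=(z_0,\dots,z_N)$ and $z_j=(b_j,d_j)\in\mathbb R^3\times\mathbb R$. With $J=\mathrm{diag}(-1,0,1)$, define

$$h_j(z)=\Phi_{a_j}\big(d_j,\ (b_j,\ z_{j+1},\ 2\rho_{j-1}d_{j-1})\big),$$

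$$h(z)=\sum_{j<N}\Big(\frac{\Delta_j}2\langle Jb_j,b_j\rangle+h_j(z)\Big),\qquad G_{\mathbf a}(z)=\frac12|z|^2+h(z).$$

For $j=0$ the last argument of $\Phi_{a_j}$ is 0.

Each block $z_r$ occurs in at most three of the functions $h_j$. Hence $\nabla h$ is $C/K$-Lipschitz, uniformly over all words. We take $K$ so large that this constant is at most $\frac12$. The starting point in $E_{\mathbf a}$ is the unit vector $e_{\mathbf a}=(\frac12\mathbf 1,0,\dots,0)$.

**Step 2: Moving the error from block to block.** Fix real numbers $t_0,\dots,t_{n-1}$ different from 1, and let $\tau_k=\tau(t_k)$. We have

$$z-t_k\nabla G_{\mathbf a}(z)=(1-t_k)\big(z+\tau_k\nabla h(z)\big).$$

By homogeneity, the $k$th gradient iterate from $e_{\mathbf a}$ is $z^k\prod_{r<k}(1-t_r)$, where

$$z^0=e_{\mathbf a},\qquad z^{k+1}=z^k+\tau_k\nabla h(z^k).\tag{3.3}$$

Call $k$ a *jump* if $|\tau_k|\ge D$. For an index $l$, let $l^*$ be the last jump before $l$, with $l^*=-1$ if there is none. Call $l$ a *transfer time* if

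$$|\tau_l|\ge R\qquad\text{and}\qquad\sum_{l^*<k<l}|\tau_k|\le KD.\tag{3.4}$$

Let $l_0<\dots<l_{N-1}$ be all the transfer times, and put $l_{-1}=-1$. Let $i_j\ge0$ be the least integer with

$$\sum_{l_{j-1}<k<l_j}|\tau_k|\le2^{i_j}KR=M_j.\tag{3.5}$$

Consider the random word with letters $a_j=(i_j,X_j)$, $j<N$. Here each admissible integer belongs to $X_j$ with probability $p_j$, and all these choices are independent. We claim that, with probability at least $\prod_j(p_j/2)$,

$$|z^n|\ge\frac12\prod_{j<N}R\theta_j.\tag{3.6}$$

Let $(P_j)$ be the statement that, at time $l_{j-1}+1$,

$$z_r=0\ \ (r>j),\qquad d_0=\tfrac12,\qquad|d_{r+1}|\ge R\theta_r|d_r|\ \ (r<j),\qquad|b_j/d_j-\mathbf 1|\le1/K.$$

Clearly $(P_0)$ holds. Let $j<N$. Suppose that $X_0,\dots,X_{j-1}$ have been fixed so that $(P_j)$ holds and the trajectory up to time $l_{j-1}+1$ does not depend on the remaining sets. We show that, with probability at least $p_j/2$, the set $X_j$ extends this situation to $j+1$. We drop the subscript $j$ from the parameters and write

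$$s=l_{j-1}+1,\qquad l=l_j,\qquad V=b_j/d_j,\qquad Z=z_{j+1}/d_j.$$

Every transfer time is a jump, so $l^*\ge s-1$.

*(a) The form of one step.* Call a point $z$ *regular* if:

- $d_0,\dots,d_j$ have the same values as at time $s$, and $z_r=0$ for $r>j+1$;
- $|V-\mathbf 1|\le\frac14$ and $|Z|\le\rho$;
- the number $\omega=\chi_{a_j}(q(V))$ is 0 or 1.

The derivative of a cutoff vanishes wherever the cutoff equals 0 or 1. It follows that $\nabla h_r=0$ at a regular point for every $r\ne j$. Indeed, for $r<j$ we have $|z_{r+1}|\ge R\theta_r|d_r|\ge2\rho_r|d_r|$. For $r=j+1$, either $d_{j+1}=0$ or $2\rho_j|d_j|/|d_{j+1}|\ge2$. For $r>j+1$ we have $d_r=0$.

Moreover, the three $\beta$-factors of $h_j$ equal 1. Thus $\nabla h_j$ agrees at this point with the gradient of $\omega\theta\,\mathrm{sgn}(d_j)\,|b_j|\langle\mathbf 1,z_{j+1}\rangle$, with $\omega$ held constant. A step (3.3) from a regular point therefore leaves $d_0,\dots,d_j$ and the blocks $z_r$, $r>j+1$, unchanged. It gives

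$$\begin{aligned}V^+&=V+\tau_k(\Delta JV+\eta V),\qquad\eta=\omega\theta\langle\mathbf 1,Z\rangle/|V|,\\ Z^+&=Z+\tau_k(\Delta'J'Z+\omega\theta|V|\mathbf 1).\end{aligned}\tag{3.7}$$

Here $J'=\mathrm{diag}(-1,0,1,0)$ and $\Delta'=\Delta_{j+1}$, with $\Delta_N=0$.

*(b) A model trajectory.* Starting from the state at time $s$, run (3.7) with $\omega=0$ for $s\le k\le l^*$ and with $\omega=1$ for $l^*<k\le l$. The resulting sequence $(V^k,Z^k)$ does not depend on $X_j,X_{j+1},\dots$. We show by induction that

$$|V^k-\mathbf 1|\le C/K\le\tfrac14,\qquad|Z^k|\le\rho\qquad(s\le k\le l).\tag{3.8}$$

As long as (3.8) holds, we have $1.4\le|V|\le2$, $\Delta'|Z|\le\theta$ and $|\eta|\le2\omega\theta\rho$. The vector $Z$ is zero up to time $l^*+1$. By (3.4), its norm afterwards is at most $5\theta KD\le\rho$. At step $k$ the coordinates of $V$ are multiplied by

$$1+\tau_k(\eta-\Delta),\qquad1+\tau_k\eta,\qquad1+\tau_k(\eta+\Delta).$$

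By (3.4) and (3.5), the sum of $|\tau_k|(|\eta|+\Delta)$ over the steps with $k<l$ is at most $2KD\theta\rho+M\Delta\le2/K$. Together with $(P_j)$, this closes the induction.

Put $q_k=q(V^k)$. For $s\le k<l$, the three multipliers give

$$q_{k+1}-q_k=-\log\Big(1-\frac{\Delta^2\tau_k^2}{(1+\tau_k\eta)^2}\Big)\in\Big[\frac{4w\,\tau_k^2}{D^2},\ \frac{16w\,\tau_k^2}{D^2}\Big].\tag{3.9}$$

In particular, the clock is nondecreasing. Since $|\tau_k|<D$ for $l^*<k<l$, (3.4) and (3.9) give

$$q_l-q_{l^*+1}\le16Kw,\qquad\text{and}\qquad q_{l^*+1}-q_{l^*}\ge4w\ \text{ if }l^*\ge s.\tag{3.10}$$

*(c) The choice of $X_j$.* Let $m_0=\lfloor q_{l^*+1}/w\rfloor$. By (3.8), $|m_0|\le1/w$ for large $K$. Call an integer $m$ *forbidden* if the interval $[(m-1)w,(m+17K+1)w]$ contains one of the values $q_s,\dots,q_{l^*}$. By (3.10), $m_0$ is not forbidden.

Cover these values greedily from left to right by closed intervals of length $w$. Between two successive left endpoints, the sum of $\min\{(q_{k+1}-q_k)/w,1\}$ is at least 1. By (3.9), each term of this sum is at most $4|\tau_k|/D$. So at most $1+4M/D\le5M/D$ intervals are used. Hence the number of forbidden integers is at most

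$$(17K+4)\,\frac{5M}D\le\frac{100}{Kp}\le\frac1{2p}.$$

With probability at least $p/2$, the set $X_j$ contains $m_0$ and no forbidden integer. In that event $\chi_{a_j}(q_k)=0$ for $s\le k\le l^*$. Also $\chi_{a_j}(q_k)=1$ for $l^*<k\le l$, by (3.10). By (a), (3.8) and induction on $k$, the points $z^s,\dots,z^l$ are regular, and the true trajectory follows the model up to time $l+1$.

*(d) The transfer.* At step $l$, (3.7) gives $Z^{l+1}=\tau_l\theta|V^l|(\mathbf 1+\mathcal E)$, where

$$|\mathcal E|\le\frac\rho{R\theta}+\frac{\Delta'\rho}\theta\le2K^{-8}.$$

Since $|V^l|\ge1.4$, we get $|d_{j+1}|\ge R\theta|d_j|$ and $|b_{j+1}/d_{j+1}-\mathbf 1|\le1/K$ at time $l+1$. This proves $(P_{j+1})$.

Thus $(P_N)$ holds with probability at least $\prod_j(p_j/2)$. From then on all the gradients $\nabla h_r$ vanish, as in (a), and all the $d_r$ stay constant. This proves (3.6).

**Step 3: One function for all step sequences.** Give the letter $(i,X)$ the weight $2^{-i-2}\,\mathbb P_i(X)$, where $\mathbb P_i$ is the law of the random set used in Step 2. These weights sum to $\frac12$. Let $\pi(\mathbf a)$ be $\frac12$ times the product of the weights of the letters of $\mathbf a$. Then $\sum_{\mathbf a}\pi(\mathbf a)=1$.

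There are countably many words. On the Hilbert sum $E=\bigoplus_{\mathbf a}E_{\mathbf a}$ define

$$G(\xi)=\sum_{\mathbf a}G_{\mathbf a}(\xi_{\mathbf a}),\qquad e=\big(\sqrt{\pi(\mathbf a)}\,e_{\mathbf a}\big)_{\mathbf a}.$$

Then $\|e\|=1$, $G$ is homogeneous, and $\nabla G-I$ is $\frac12$-Lipschitz. Neither $G$ nor $e$ depends on the steps.

Let $\xi_n$ be the gradient iterate for $G$ from $e$, with steps $t_0,\dots,t_{n-1}$. Keeping only the words found in Step 2, and using (3.6) and (3.2), we obtain

$$\frac{\|\xi_n\|^2}{\prod_k(1-t_k)^2}\ \ge\ \frac18\prod_{j<N}2^{-i_j-2}\,\frac{p_j}2\,(R\theta_j)^2=\frac18\prod_{j<N}2^{-6i_j-3}K.$$

The minimality of $i_j$ in (3.5) gives

$$2^{i_j}\le2\prod_{l_{j-1}<k<l_j}\Big(1+\frac{|\tau_k|}{KR}\Big).$$

Once $\log(K/2^9)\ge2$, it follows that

$$\log(3\|\xi_n\|)\ \ge\ N+\sum_{k<n}\log|1-t_k|-3\sum_{k<n}\log\Big(1+\frac{|\tau_k|}{KR}\Big).\tag{3.11}$$

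**Step 4: Counting the transfer times.** Fix $\sigma\in[\frac12,\frac34]$, $\Lambda\ge2$ and real numbers $\gamma_0,\dots,\gamma_{n-1}$. For $\lambda\in[1,\Lambda]$ take $t_k=\gamma_k\lambda$, and write $\tau_k(\lambda)$, $N(\lambda)$ and $\xi_n(\lambda)$ for the quantities above. We disregard the finitely many $\lambda$ for which some $t_k=1$. Put $\mu_k=\mu(\gamma_k)$ and $\Sigma=\sum_{k<n}\mu_k$. Call $l$ *interior* if $2/\Lambda\le\gamma_l\le\frac12$. We claim that

$$\int N\,d\nu\ \ge\ \frac cR\Big(\sum_{l\text{ interior}}\mu_l-\frac{C\log K}K\,\Sigma\Big).\tag{3.12}$$

For interior $l$, consider the intervals

$$W_l=\Big\{\lambda:|1-\gamma_l\lambda|\le\frac1{2R}\Big\},\qquad W_l'=\Big\{\lambda:|1-\gamma_l\lambda|\le\frac1{10D}\Big\}.$$

They lie in $[1,\Lambda]$, with $\nu(W_l)\ge c\mu_l/R$ and $\nu(W_l')\ge c\mu_l/D$. Moreover, $|\tau_l|\ge R$ on $W_l$ and $|\tau_l|\ge9D$ on $W_l'$.

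Call an interior index $l$ *bad* if it fails to be a transfer time for some $\hat\lambda\in W_l$. By (3.4), there is then a set $U_l$ of consecutive indices, ending at $l-1$, such that

$$|\tau_k(\hat\lambda)|<D\quad(k\in U_l),\qquad\sum_{k\in U_l}|\tau_k(\hat\lambda)|>KD.$$

For $\gamma_k\ne0$ we have $\tau_k(\lambda)=\lambda/(\lambda-\gamma_k^{-1})$. So $|\hat\lambda-\gamma_k^{-1}|>\hat\lambda/D$ for such $k\in U_l$. On the other hand, $|\lambda-\hat\lambda|\le\hat\lambda/(8D)$ for $\lambda\in W_l'$. Hence $|\tau_k(\lambda)|$ and $|\tau_k(\hat\lambda)|$ differ by a factor of at most 2. This is trivially true also when $\gamma_k=0$. Therefore, for all $\lambda\in W_l'$,

$$|\tau_k(\lambda)|<2D\quad(k\in U_l),\qquad\sum_{k\in U_l}|\tau_k(\lambda)|>\frac{KD}2.$$

Suppose that $l'<l$ are bad and $\lambda\in W_{l'}'\cap W_l'$. Then $|\tau_{l'}(\lambda)|\ge9D$, so $l'\notin U_l$. Thus $U_{l'}$ and $U_l$ are disjoint. Consequently

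$$\frac{KD}2\sum_{l\text{ bad}}1_{W_l'}(\lambda)\le\sum_{k<n}\min\{|\tau_k(\lambda)|,2D\}.$$

Integrating and applying Lemma 2.3, we get $\sum_{l\text{ bad}}\mu_l\le C(\log K)\Sigma/K$. Every other interior index $l$ is a transfer time throughout $W_l$. This proves (3.12).

**Step 5: Conclusion.** Let $\varepsilon\in(0,\frac14)$, and take $\sigma$ from Lemma 2.2. We integrate (3.11) and apply Lemma 2.2, Lemma 2.3 with $r=KR$, and (3.12). For an absolute constant $c_1\in(0,\frac14)$, this gives

$$\int\log(3\|\xi_n\|)\,d\nu\ \ge\ \frac{c_1}R\sum_{l\text{ interior}}\mu_l+\frac14\sum_{\gamma_k\notin[0,1/2]}\mu_k-\Big(\varepsilon+\frac{C\log K}{KR}\Big)\Sigma-C_\varepsilon n\Lambda^{-\sigma}.$$

An index which occurs in neither sum has $0\le\gamma_k<2/\Lambda$, and so $\mu_k\le2\Lambda^{-\sigma}$. The first two terms are therefore at least $\frac{c_1}R(\Sigma-2n\Lambda^{-\sigma})$.

Now fix $K$ so large that all the earlier requirements hold and $C(\log K)/K\le c_1/2$. Then put $\varepsilon=c_1/(2R)$. This fixes $\sigma>\frac12$ as an absolute constant, and the total coefficient of $\Sigma$ is nonnegative. Let $\bar\nu$ be $\nu$ normalized to have mass 1. We have shown that

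$$\int\log(3\|\xi_n(\lambda)\|)\,d\bar\nu\ge-C_1n\Lambda^{-\sigma}\tag{3.13}$$

with an absolute constant $C_1$, for all real $\gamma_0,\dots,\gamma_{n-1}$.

Finally, let $\Lambda=\kappa/3$ and $H=L^2(\bar\nu;E)$. Let $x_0$ be the constant function $e$, and put

$$f(x)=\frac2\kappa\int\lambda\,G(x(\lambda))\,d\bar\nu(\lambda).$$

Then $\nabla f(x)(\lambda)=\frac2\kappa\lambda\nabla G(x(\lambda))$. The function $G$ is $\frac12$-strongly convex with $\frac32$-Lipschitz gradient. Hence $f$ is a homogeneous member of $\mathcal F_\kappa(H)$.

The iterates (1.3) are $x_n(\lambda)=\xi_n(\lambda)$, computed with the numbers $2\gamma_k/\kappa$ in place of $\gamma_k$. By Jensen's inequality and (3.13),

$$\log(3\|x_n\|)\ge\int\log(3\|\xi_n(\lambda)\|)\,d\bar\nu\ge-3C_1n\kappa^{-\sigma}.\qquad\square$$

From now on, $\sigma$ and $C_0$ are as in Theorem 3.1. We fix $\varepsilon_0>0$ with $1/\sigma<2-\varepsilon_0$.

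**Corollary 3.2.** *There exist a separable Hilbert space $H$, a homogeneous $F\in\mathcal F(H)$ with unique minimizer 0, a point $x_0$ with $\|x_0\|\le1$ and a constant $c_0>0$ such that, for every real sequence $\{\gamma_n\}$, the gradient iterates for $F$ satisfy*

$$F(x_n)-\min F\ge c_0\,n^{-2+\varepsilon_0}\qquad\text{for all }n\ge1.\tag{3.14}$$

*Proof.* Let $F$ be the orthogonal sum of the functions of Theorem 3.1 with $\kappa=2^i$, $i\ge3$. In the $i$th summand, start from $1/i$ times the given unit vector. For $n\ge1$, choose $i$ with $8n^{1/\sigma}\le2^i<16n^{1/\sigma}$. Homogeneity, strong convexity of the $i$th summand and (3.1) give

$$F(x_n)\ge\frac{\exp(-2C_0)}{18\cdot2^i\,i^2}\ge\frac{c}{n^{1/\sigma}\log^2(n+1)}.$$

This implies (3.14). □

**Corollary 3.3.** *Fix $n_0\ge1$. For $n\le n_0$, Theorem 3.1 and Corollary 3.2 hold in finite-dimensional spaces, with the right-hand sides of (3.1) and (3.14) halved. The instance depends on $n_0$, but not on the step sizes.*

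*Proof.* Let $f$ be either of the two functions. Let $P_m$ be finite-rank orthogonal projections which converge strongly to $I$ and satisfy $P_mx_0=x_0$. The restriction of $f$ to the range of $P_m$ has gradient $P_m\nabla f$, and it belongs to the corresponding class.

For angles $\vartheta_0,\dots,\vartheta_{n_0-1}\in[-\frac\pi2,\frac\pi2]$, put

$$y_0=x_0,\qquad y_{k+1}=(\cos\vartheta_k)\,y_k-(\sin\vartheta_k)\nabla f(y_k).$$

Define $y_k^m$ in the same way, with $P_m\nabla f$ in place of $\nabla f$. A component of $y_k$ belonging to the empty word is a nonzero polynomial in $\lambda$ times a fixed nonzero vector. So $y_k\ne0$. By compactness of the set of angles, $\|y_k\|$ and $f(y_k)$ are bounded away from zero.

Since $P_m\to I$ uniformly on compact sets, induction on $k$ shows that $y_k^m\to y_k$ uniformly in the angles. For large $m$ we therefore have $\|y_k^m\|\ge\frac12\|y_k\|$ and $f(y_k^m)\ge\frac12f(y_k)$, for all angles and all $k\le n_0$.

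Take $\vartheta_k=\arctan\gamma_k$. By homogeneity, $y_k$ and $y_k^m$ are the gradient iterates for $f$ and for its restriction, both multiplied by $\prod_{r<k}\cos\vartheta_r>0$. The result follows. □

We now return to algorithm (1.2).

**Corollary 3.4.** *In the following statements, $\{\gamma_n\}$, $\{\delta_n\}$, $\{\zeta_n\}$ and $\{\psi_n\}$ are arbitrary real sequences, chosen after the instance.*

(i) *There is an SEMFPP with $f_1,f_2\in\mathcal F(H_1)$, $g_1=g_2=0$ and a unique solution, together with starting points, for which (1.2) with $\alpha_n=0$ satisfies*
$$f_1(x_n)-\min f_1\ge c_0\,n^{-2+\varepsilon_0}\qquad\text{for all }n\ge1.$$

(ii) *For each $\kappa\ge6$ there is an SEMFPP with $f_1,f_2\in\mathcal F_\kappa(H_1)$, $g_1=g_2=0$ and unique solution $(0,0)$, together with starting points and anchors, for which (1.2) with any $\{\alpha_n\}\subset[0,1)$ satisfies*
$$\limsup_{n\to\infty}\|x_n\|^{1/n}\ge\exp(-C_0\kappa^{-\sigma}).$$

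*Proof.* Take $H_1=H_2=H_3$, $A=B=T=S=I$, $f_1=f_2$, $x_0=y_0$ and $u=v$. Then $x_n=y_n$ for all $n$, and $x_{n+1}=\bar x_n-\delta_n\nabla f_1(\bar x_n)$. Part (i) follows from Corollary 3.2.

For (ii), let $H$, $f$ and the unit vector $\hat x$ be given by Theorem 3.1. On $H_1=H\times\mathbb R^2$ put

$$f_1(x,\xi)=f(x)+\tfrac12\langle L\xi,\xi\rangle,\qquad L=\mathrm{diag}(1,\tfrac12).$$

Take the starting point $(\hat x,0)$ and the anchor $(0,b)$, where $b=(1,1)$. The second component of $x_n$ satisfies

$$\xi_{n+1}=(I-\delta_nL)\big((1-\alpha_n)\xi_n+\alpha_nb\big).$$

For every real $\delta$ we have $|(I-\delta L)b|\ge\|I-\delta L\|\ge\frac13$. Hence $\alpha_n\le3|\xi_{n+1}|+|\xi_n|$.

We may assume that $\limsup\|x_n\|^{1/n}<1$. Then $\sum\alpha_n<\infty$, and so $\prod(1-\alpha_n)>0$. By homogeneity, the first component of $x_n$ is $\prod_{k<n}(1-\alpha_k)$ times the gradient iterate for $f$ with steps $\delta_k$. Now apply (3.1). □

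**Remark 3.5.** The bounds concern the iterates themselves, and not linear combinations of them. We make no claim about sublinear rates when $\alpha_n\ne0$, or about asymptotic rates in a fixed finite dimension.

### 3.1. Application to the split feasibility problem

In Corollary 3.4 the difficulty lies in the objective functions. It can instead be placed in the split constraint, so that it applies to the self-adaptive step of (1.1).

**Corollary 3.6.** *There exist a separable Hilbert space $H$, a linear isometry $A:H\to H\times\mathbb R$, a closed convex cone $Q_2$ and a point $x_0$ such that the SFP with $Q_1=H$ has the unique solution 0 and, for every real sequence $\{\gamma_n\}$, the CQ algorithm (1.1) satisfies*

$$\mathrm{dist}(Ax_n,Q_2)\ge\sqrt{2c_0}\;n^{-1+\varepsilon_0/2}\qquad\text{for all }n\ge1.$$

*Proof.* Let $H$, $F$ and $x_0$ be as in Corollary 3.2. We use Moreau's theorem (see [3, Theorem 18.15]): if $F$ is convex with 1-Lipschitz gradient, then $\varphi=(F^*-\frac12\|\cdot\|^2)^*$ is proper, convex and lower semicontinuous, and

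$$F(x)=\min_y\big\{\varphi(y)+\tfrac12\|x-y\|^2\big\}.$$

Here $\varphi\ge F\ge0$. Also $\varphi(0)=0$, and $\varphi$ is positively homogeneous of degree two, since conjugation preserves this property. Thus $\sqrt{2\varphi}$ is the gauge of the closed convex set $\{2\varphi\le1\}$, and its epigraph $Q_2$ is a closed convex cone.

With $Ax=(x,0)$ we get

$$\tfrac12\,\mathrm{dist}(Ax,Q_2)^2=\min_y\big\{\tfrac12\|x-y\|^2+\varphi(y)\big\}=F(x).$$

Hence $\nabla F=A^*(I-P_{Q_2})A$, and (1.1) is the gradient iteration for $F$. Now apply (3.14). □

On the same problem, Nesterov's method gives $\mathrm{dist}(Ax_n,Q_2)=O(1/n)$ with one projection per iteration. In this example (1.1) is also the method of extrapolated alternating projections [4] between the subspace $A(H)$ and the cone $Q_2$. The lower bound therefore holds for every choice of the extrapolation parameters in that method as well.

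## References

[1] Altschuler, J. M., and Parrilo, P. A. Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. arXiv:2309.16530.

[2] Altschuler, J. M., and Parrilo, P. A. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.

[3] Bauschke, H. H., and Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, Cham, 2017.

[4] Bauschke, H. H., Combettes, P. L., and Kruk, S. G. Extrapolation algorithm for affine-convex feasibility problems. *Numer. Algorithms 41* (2006), 239–274.

[5] Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Problems 18* (2002), 441–453.

[6] Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program. 184* (2020), 71–120.

[7] Censor, Y., and Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms 8* (1994), 221–239.

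[8] He, C., Gao, W., Jiang, B., Udell, M., and Zhang, S. New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231.

[9] Liu, K., and Ye, Y. Silver rate is (almost) optimal for gradient descent: the strongly convex case. arXiv:2609.26873.

[10] López, G., Martín-Márquez, V., Wang, F., and Xu, H.-K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Problems 28* (2012), 085004.

[11] Mewomo, O. T., Ogbuisi, F. U., and Okeke, C. C. On split equality minimization and fixed point problems. *Novi Sad J. Math. 48*, 2 (2018), 21–39.

[12] Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, Boston, 2004.

[13] Sengupta, B. Canopy gradient descent achieves a $T^{-27/20}$ rate with randomized step lengths. arXiv:2612.48042.

[14] Tsai, C.-E., Fatkhullin, I., Zhang, L., and He, N. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053.

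[15] Young, D. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys. 32* (1953), 243–255.

[16] *Adaptive gradient descent breaks the silver rate.* Preprint, arXiv:2612.38130.

[17] *On randomization in smooth convex optimization and beating the silver exponent.* Preprint, arXiv:2612.42935.
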